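# Counting vertex covers on finite-connectivity random graphs: non-uniform #P-hardness above the percolation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex covers of a graph are the configurations of a hard-sphere lattice gas. We study the cost of evaluating its partition function on a typical random graph with $N$ vertices and average connectivity $c$, at a fixed positive rational fugacity. For $c\le1$ it can be computed exactly in polynomial time with high probability. For every $c>1$ and all $\delta,\varepsilon>0$, we show that polynomial-size circuits cannot reach relative error $2^{-N^\delta}$ with probability $\varepsilon$ for all large $N$, unless $\mathsf P^{\#\mathsf P}\subset\mathsf P/\mathrm{poly}$. The proof is a non-uniform reduction from worst-case instances to unweighted random graphs. It uses no decay of correlations, so it covers the glassy phase as well as the replica-symmetric one.

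## 1 Introduction

A main aim of the statistical mechanics of combinatorial problems is to explain computational hardness by phase transitions of random instances. Most evidence for this connection concerns particular algorithms. Complexity theory speaks about all algorithms, but its hard instances are built by hand and do not resemble random ones.

Vertex cover is a standard test case. Weigt and Hartmann [1] mapped it to a lattice gas of hard spheres, and studied the size and number of covers of random graphs by replica calculations and exact enumeration. They pointed out that their divide-and-conquer method takes polynomial time below the percolation threshold $c=1$. For finding one minimal cover this threshold is no obstacle, since leaf removal works up to $c=e$ [2]. It is therefore natural to ask how far a better counting algorithm could go.

In this paper we show that high-precision counting stops at $c=1$. For every $c>1$ and every positive rational fugacity, computing $N^\delta$ leading digits of the partition function on any fixed fraction of random graphs is #P-hard under non-uniform reductions.

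The idea is to hide a worst-case spin system in the random graph. To be invisible, its bonds must be long paths attached to the rest of the graph, and signals decay along such paths. We restore the signals by negative vertex weights, reached by polynomial extrapolation from small trees. This also amplifies the correlations of the surrounding graph, about which little is known at large $c$. We control them with a weak field that selects a single state of an *arbitrary* Gibbs measure.

The paper is organized as follows. Section 2 gives the model, the theorem and earlier results. Sections 3–5 provide three tools: a hard spin system that tolerates defects, vertices with programmable weights, and the selection of a state. Section 6 embeds the spin system into the random graph, and Section 7 completes the reduction. Section 8 concludes. Three technical lemmas are proved in appendices.

## 2 The model

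### 2.1 Vertex covers and hard spheres

A vertex cover of $G=(V,E)$ is a set of vertices meeting every edge. Put $x_i=0$ on the cover and $x_i=1$ elsewhere. The grand partition function at fugacity $\lambda=e^\mu$ is
$$\Xi(G)=\sum_{x\in\{0,1\}^V}\lambda^{\sum_i x_i}\prod_{ij\in E}A(x_i,x_j),\qquad A=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
Thus every vertex carries the weight vector $(1,\lambda)$. For $\lambda=1$, $\Xi$ is the number of vertex covers, or of independent sets.

The random graph $G_{N,p}$ contains each edge independently with probability $p=c/N$. "With high probability" (w.h.p.) means with probability tending to one. The norm $\|\cdot\|$ of a vector, matrix or polynomial is its largest absolute entry or coefficient.

### 2.2 The result

**Theorem.** *Fix $c>0$ and a rational $\lambda>0$.*

*(i) If $c\le1$, a polynomial-time algorithm computes $\Xi(G_{N,c/N})$ exactly w.h.p.*

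*(ii) Let $c>1$ and $\delta,\varepsilon>0$. Suppose that Boolean circuits $\mathcal C_N$ of polynomial size, whose outputs encode rational numbers, satisfy*
$$\Pr\Big(|\mathcal C_N(G)-\Xi(G)|\le2^{-N^\delta}\,\Xi(G)\Big)\ge\varepsilon,\qquad G=G_{N,c/N},\tag{1}$$
*for all large $N$. Then $\mathsf P^{\#\mathsf P}\subset\mathsf P/\mathrm{poly}$.*

Part (ii) includes randomized polynomial-time algorithms, since their coins can be fixed. Its conclusion would collapse the polynomial hierarchy [3]. Conversely, that conclusion yields circuits for $\Xi$ on all graphs, so (ii) is an equivalence.

Part (i) is standard. For $c\le1$, w.h.p. every component is a tree plus at most $\ln N$ edges [4]. One sums over the occupation of one endpoint of each extra edge and evaluates the remaining forest recursively. The rest of the paper proves (ii).

### 2.3 Rigorously known results

Counting vertex covers is #P-complete in the worst case [5]. On random graphs, the known algorithms are approximate. For $c>1$ and $\lambda<c^c/(c-1)^{c+1}$, Sinclair, Srivastava, Štefankovič and Yin [6] obtain any inverse-polynomial relative error in polynomial time. So $N^\delta$ in (1) cannot be replaced by $O(\ln N)$ for all $c$ and $\lambda$, unless the collapse occurs. Schiller [7] recently proved rapid mixing for fugacities up to order $c^{-1/2}$ at large $c$. For large $c$ and high density the independent sets shatter into clusters [8], which obstructs local Markov chains.

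Reductions from the worst case to the average case by polynomial interpolation go back to work on the permanent [9]. The closest published results are the following two.

- Gamarnik and Kızıldağ [10] proved average-case #P-hardness of the exact Sherrington–Kirkpatrick partition function. Their proof varies the many-digit couplings of a complete graph.
- Boix-Adserà, Brennan and Bresler [11] gave a fine-grained reduction for counting cliques of fixed size in Erdős–Rényi graphs, a problem solvable in polynomial time.

We know of no published average-case #P-hardness result for the lattice gas on $G_{N,c/N}$ at any constant $c$.

## 3 A spin system that tolerates defects

Let $f$ be a polynomial of degree at most three over $\mathbb F_2$ in $\nu$ variables, with $f(0)=0$. Put $\operatorname{gap}f=\sum_\xi(-1)^{f(\xi)}$.

Finding the sign of a nonzero gap is $\mathsf{PP}$-hard, by the usual encoding of circuits (cf. [12]). Given a NAND circuit $C$, take a variable $w_g$ for each input and each gate, and a further variable $u_g$ for each gate. If $g',g''$ feed the gate $g$, then
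$$f=w_{\rm out}+\sum_gu_g(1+w_g+w_{g'}w_{g''})$$
has gap $2^{\#\text{gates}}\sum_\xi(-1)^{C(\xi)}$. Since $\mathsf P^{\#\mathsf P}=\mathsf P^{\mathsf{PP}}$, it suffices to construct polynomial-size circuits for this sign. From now on $\operatorname{gap}f\neq0$ and $\nu$ is large.

For a graph with a real $2\times2$ matrix $\Psi_e$ on each oriented edge, let
$$Z(\Psi)=\sum_{\sigma}\prod_{e=uv}\Psi_e(\sigma_u,\sigma_v),$$
where the spins take values in $\{0,1\}$. Such a signed sum can be very sensitive to its matrices. We remove this sensitivity by secret sharing, as in private circuits [13].

**Lemma 1.** *There is a graph $H$, depending only on $\nu$, with maximum degree 4 and $k$ edges, $\nu\le k\le\nu^{O(1)}$, with the following property. From $f$ one can compute in polynomial time matrices $\Psi_e$ with entries in $\{0,1,-2\}$ such that $Z(\Psi)$ is a positive integer multiple of $\operatorname{gap}f$. If $\Psi'$ arises by replacing $j$ of them by matrices of norm at most 1, then $|Z(\Psi')|\le16^j|Z(\Psi)|$.*

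*Proof.* Write each variable as a sum of $4\nu$ new variables, its *shares*. Then $f$ becomes $\hat f(y)=\sum_T\hat f_T\prod_{i\in T}y_i$, where $T$ runs over all sets of one, two or three shares. Let $r$ be the number of such sets containing a given share.

Represent each share by an $r\times r$ grid with identity matrices on its edges. Call the first vertex of each row a terminal. For each $T$ add a spin $z_T$, joined to one terminal of each grid $i\in T$, using every terminal once. These edges carry $\mathbf 1[z_T\le\text{terminal spin}]$, and one of them also carries the factor $(-2\hat f_T)^{z_T}$, with $0^0=1$. Summing over $z_T$ gives
$$1-2\hat f_T\prod_{i\in T}y_i=(-1)^{\hat f_T\prod_{i\in T}y_i}.$$
Hence $Z(\Psi)=\sum_y(-1)^{\hat f(y)}=2^{4\nu^2-\nu}\operatorname{gap}f$.

Now replace $j$ matrices. A grid with $i$ replaced edges splits, when these are deleted, into at most $i+1$ components, and the spins are constant on each. If $i<r$, one column and at least $r-i$ rows are intact; call their component the main one. If $i\ge r$, call any one component main. In both cases at most $i$ terminals lie outside it. Let $y$ denote the spins of the main components.

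Call $T$ damaged if $z_T$ lies on a replaced edge or is adjacent to a terminal outside a main component. At most $j$ sets are damaged, and at most $j$ components are not main. Summing over all spins except $y$ gives
$$Z(\Psi')=\sum_y(-1)^{\hat f(y)}g(y).$$
Up to a sign coming from the damaged monomials, $g$ is a sum of at most $4^j$ terms of size at most $2^j$. It depends only on the shares in damaged sets or in grids with a replaced edge, so on at most $4j$ shares.

If $j<\nu$, every variable has a share on which $g$ does not depend. For uniform $y$, the value $g(y)$ is then independent of the original variables, so $Z(\Psi')=Z(\Psi)\,\mathbb Eg$. If $j\ge\nu$, then $|Z(\Psi')|\le2^{4\nu^2}8^j\le16^j|Z(\Psi)|$. ∎

Let $H_J$ arise from $H$ by subdividing each edge $e$ into $J$ edges carrying $\Psi_e,I,\dots,I$. We denote these matrices again by $\Psi$; the value $Z(\Psi)$ is unchanged. For arbitrary matrices $\Theta_e$ on $H_J$, multilinearity gives
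$$Z(\Theta)=Z(\Psi)+\sum_{S\ne\emptyset}\sum_{\tau}Z_{S,\tau}\prod_{e\in S}(\Theta_e-\Psi_e)_{\tau_e},\qquad|Z_{S,\tau}|\le32^{|S|}|Z(\Psi)|.\tag{2}$$
Here $S$ is a set of edges, $\tau_e$ picks a matrix entry, and $Z_{S,\tau}$ is the value with the corresponding matrix units on $S$. The bound follows from Lemma 1, because the product of the matrices along each affected edge of $H$ has norm at most 2.

## 4 Vertices with programmable weights

A tree attached at a vertex replaces the weight $(1,\lambda)$ by the pair of partition functions of the tree with empty and with occupied root. Small trees produce long arithmetic progressions of weights.

**Lemma 2.** *There are linearly independent $\mathbf a,\mathbf b\in\mathbb Q^2$ and integers $P_0,\Delta_0\ge2$, depending only on $\lambda$, with the following property. For integers $T\ge1$ and $|t|\le P_0^T$, one can construct in time polynomial in $T$ a rooted tree with $O(T)$ vertices and degrees at most $\Delta_0$ whose weight is a positive multiple of $\mathbf a+tP_0^{-T}\mathbf b$.*

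The proof is in Appendix A. We call $t$ the *label* of the tree.

We also use expansions in a rational base. If $P>2Q$ are coprime positive integers, every integer $X$ with $|X|\le P^d$ can be written as
$$X=\sum_{r=0}^dc_rP^rQ^{d-r},\qquad c_r\in\mathbb Z,\quad|c_r|\le P.\tag{3}$$
Indeed, choose $c_0,\dots,c_{d-1}\in[0,P)$ in turn to make the remainder divisible by $P,\dots,P^d$. The last digit then satisfies $|c_d|\le1+2Q\le P$.

Fix $d\ge24$ divisible by 4, and let $R$ be a large integer. Put
$$B=R^d,\qquad\Lambda=B^{d/4},\qquad s_0=B+1/B,\qquad\mathbf w(t)=\mathbf a+tP_0^{-T}\mathbf b,$$
where $T$ is minimal with $P_0^T\ge B^{11}$.

**Lemma 3.** *Take a target $\mathbf v\in\mathbb Q^2$ with $\|\mathbf v\|\le\Lambda$, and a key $\zeta\in\{1,\dots,B^6\}^2$. One can compute in polynomial time a rational $\alpha=O(\Lambda)$ and an integer polynomial $t(s)$, of degree at most $d$ and norm at most $B^{11}$, such that:*

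*(a) $|t(s)|\le B^{11}$ for $s=1,\dots,R$.*

*(b) $\|\alpha\,\mathbf w(t(s_0))-\mathbf v\|=O(1/\Lambda)$.*

*(c) For $s=1,\dots,R$ we have $t(s)=\varphi_s(\zeta+j)$. The linear form $\varphi_s$ does not depend on $\mathbf v$. The shift $j=j(\mathbf v,s)\in\mathbb Z^2$ is computable in polynomial time, and $\|j\|\le2B^4$.*

*Proof.* Write $\mathbf v=\alpha'\mathbf a+\beta\mathbf b$. Let $\alpha=\alpha'$ if $|\alpha'|\ge1/\Lambda$, and $\alpha=1/\Lambda$ otherwise. Then $t^*=P_0^T\beta/\alpha$ satisfies $\alpha\mathbf w(t^*)=\mathbf v+O(1/\Lambda)$ and $|t^*|=O(B^{11+d/2})<B^d$.

Apply (3) with $P=B^2+1$ and $Q=B$ to $X=\lfloor B^dt^*\rfloor$ and to $X=1$. Since $s_0=P/Q$, the digits are the coefficients of polynomials $g$ and $g_1$ with $|g(s_0)-t^*|\le B^{-d}$ and $g_1(s_0)=B^{-d}$. Both polynomials are bounded by $B^4$ on $[1,R]$. Set
$$t(s)=g(s)+\varphi_s(\zeta),\qquad\varphi_s(\zeta)=\zeta_1g_1(s)+\zeta_2(P-Qs).$$
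The norm bound and (a) are immediate. Part (b) follows from $|t(s_0)-t^*|\le2B^{6-d}$.

For integer $s\in[1,R]$ we have $Q^dg_1(s)\equiv1$ modulo the positive integer $P-Qs$. Hence $g(s)=\varphi_s(j)$ has an integer solution with $0\le j_1<P-Qs$. It satisfies $|j_2|\le|g(s)|+|g_1(s)|$, which gives (c). ∎

Two features matter below. First, the trees have only $O(d\ln R)$ vertices, while the extrapolated weight can be prescribed to order $d^2\ln R$ digits. Second, for a uniform key, the law of any one label $t(s)$ is within total variation distance $4B^{-2}$ of a law that does not depend on the target.

## 5 Selecting a state by a weak field

Pinning a few spins, or applying a small random field, reduces the correlations of any measure [14]. We need a version with very small tails. We obtain it by *optimizing* the field, which is why our reduction is non-uniform. Write $\langle x,y\rangle=\frac1n\sum_{u=1}^nx_uy_u$, and write $\pi[\cdot]$ for expectation under $\pi$.

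**Lemma 4.** *Let $\pi$ be any probability measure on $\{0,1\}^n$, let $L\ge1$ be an integer, and put $K=2L^3$. There is $m\in[0,1]^n$, equal to the mean of $\pi_m(x)\propto\pi(x)e^{L\langle m,x\rangle}$, with the following property. Let $u_1,\dots,u_K$ be independent uniform coordinates. With probability at least $1-2e^{-L}$, every probability measure*
$$\tilde\pi(x)\propto\pi(x)\exp\Big(\frac LK\sum_{i=1}^Km_{u_i}x_{u_i}+r(x)\Big),\qquad|r|\le1,\tag{4}$$
*satisfies, for every $g\in[0,1]^n$,*
$$\tilde\pi\big(|\langle g,x-m\rangle|>L^{-1/4}\big)\le300\,e^{-\sqrt L/2}.\tag{5}$$

*Proof.* The function $\ln\pi[e^{L\langle m,x\rangle}]-\frac L2\langle m,m\rangle$ of $m\in\mathbb R^n$ tends to $-\infty$ at infinity. Let $m$ be a global maximizer. Stationarity says that $m$ is the mean of $\pi_m$. Comparing the values at $m$ and $m+\theta g$ gives
$$\pi_m\big[e^{L\theta\langle g,x-m\rangle}\big]\le e^{L\theta^2/2}.$$
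Taking $\theta=\pm L^{-1/4}$ shows that the event in (5) has $\pi_m$-probability at most $2e^{-\sqrt L/2}$.

Call $x$ bad if $\frac1K\sum_im_{u_i}x_{u_i}$ differs from $\langle m,x\rangle$ by more than $1/L$. By Hoeffding's inequality, each $x$ is bad with probability at most $2e^{-4L}$. So with probability at least $1-2e^{-L}$, the bad set has $\pi_m$-mass at most $e^{-3L}$.

Up to normalization, the density of $\tilde\pi$ relative to $\pi_m$ lies in $[e^{-2},e^2]$ off the bad set, and is at most $e^{L+1}$ on it. Every event $\mathcal A$ therefore satisfies $\tilde\pi(\mathcal A)\le2e^4\pi_m(\mathcal A)+2e^{3-2L}$. This gives (5). ∎

## 6 Embedding into the random graph

### 6.1 Invisible subgraphs

Let $F$ be a graph with $|F|$ vertices, each declared *open* or *closed*. Define $G^F$ by placing $F$ uniformly at random among the $N$ vertices, and then adding independently with probability $p$ each further edge that touches no closed vertex.

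**Lemma 5.** *For $c>1$ and any $\Delta$ there is $\kappa>0$ with the following property. Suppose that $|F|\le N^\kappa$, that $F$ has maximum degree at most $\Delta$, and that open vertices have degree at most 2. Suppose also that every connected subgraph, with $v$ vertices, $a$ edges and $z$ closed vertices, satisfies*
$$z\le\kappa(a+\ln N),\qquad(a-v+1)\ln N\le\kappa a.\tag{6}$$
*Then $G^F$ and $G_{N,p}$ are at total variation distance $O(N^{-1/4})$.*

This is the only place where $c>1$ is needed. The proof, in Appendix B, is a second-moment computation of the kind used for planted trees in [15].

### 6.2 The construction

Take $\kappa$ from Lemma 5 with $\Delta=\Delta_0+4$, and put
$$\ell=\lceil d^{3/2}\ln k\rceil,\quad L=\lceil e^{C_2\ell}\rceil,\quad K=2L^3,\quad N=k^{C_3},\quad J=\Big\lceil\frac{\ln N}{\kappa\ell}\Big\rceil.$$
A further constant $C_1$ appears below. We choose $C_1$, $C_2$, $d$ and the integer $C_3$ large, in this order, and then let $\nu\to\infty$. Only $C_3$ depends on $\delta$ and $\varepsilon$. Thus $J$ stays bounded, and $K$ is at most a power of $k$ that does not depend on $C_3$. In this section, constants in $O(\cdot)$ depend only on $c$ and $\lambda$. All estimates are uniform in $f$.

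**The graph.**

- Replace each edge $e=uv$ of $H_J$ by a path $u,v_1,\dots,v_\ell,r_1,r_2,r_3,v$. The $v_i$ form its *segment*, and the $r_i$ its *repeater*.
- Add $K$ vertices, the *probes*.
- Make repeater vertices programmable as in Lemma 3 with $R=k^2$, and probes with $R=K^2$. Denote the two extrapolation points by $s_0$ and $s_0'$. For each programmable vertex, reserve as many vertices as its largest tree needs.
- The remaining $n$ of the $N$ vertices form the *bulk*. They carry a random graph $G_0=G_{n,p}$.
- Join each segment vertex to each bulk vertex independently with probability $p$. These edges are the *attachments*.
- Join the $i$th probe to an independent uniform bulk vertex $u_i$.

**Targets of the probes.** Apply Lemma 4 to the lattice-gas measure $\pi$ of $G_0$, fixing one choice of $m$ for each $G_0$. A probe of weight $(w_0,w_1)$ multiplies the weight of a bulk configuration $x$ by $w_0+w_1(1-x_{u_i})$. As its target we take a rational vector within $K^{-2}$ of
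$$\big(e^{Lm_{u_i}/K},\;1-e^{Lm_{u_i}/K}\big).$$

**Targets of the repeaters.** For $x\in[0,1]^n$ let $\theta_i(x)=\prod_u(1-x_u)$, where $u$ runs over the bulk neighbors of $v_i$. The transfer matrix of the segment is
$$M_e(x)=A\prod_{i=1}^\ell\big[\operatorname{diag}(1,\lambda\theta_i(x))\,A\big],\qquad\|M_e(x)\|\le(1+\lambda)^\ell.$$
The measure $\pi_m$ is a lattice gas with fugacities at most $\lambda e^{L/n}\le2\lambda$. Hence $1-m_u\ge1/(1+2\lambda)$. By the Chernoff bound, w.h.p. every segment has at most $3c\ell$ attachments. Taking determinants then gives
$$\|M_e(m)^{-1}\|\le e^{O(\ell)}.$$
If some segment has more attachments, we set all repeater targets to zero.

Assign the weight $(1,\lambda)$ of each vertex of $H_J$ to one incident edge. Given $x$, the path replacing $e$ then has the matrix
$$\Theta_e(x)=D_eM_e(x)Y_eAD_e'.$$
Here $D_e,D_e'\in\{I,\operatorname{diag}(1,\lambda)\}$, and $Y_e$ is the transfer matrix of the repeater, including its three vertex weights.

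The solution $Y$ of $\Theta_e(m)=\Psi_e$ has norm $e^{O(\ell)}$. Round its entries to nonzero rationals $y_{ij}$ with a common denominator $e^{O(\ell)}$, so finely that $\Theta_e(m)$ changes by at most $k^{-2}/2$. The rounded matrix factorizes as
$$Y=\operatorname{diag}(y_{01},y_{11})\;A\;\operatorname{diag}\Big(1,\frac{\det Y}{y_{01}y_{10}}\Big)\;A\;\operatorname{diag}\Big(\frac{y_{10}}{y_{11}},1\Big).$$
The three diagonals are the targets of $r_1,r_2,r_3$.

These targets have norm $e^{O(\ell)}$, whereas $\ln\Lambda=\frac12d^2\ln k$ is an arbitrarily large multiple of $\ell$ for large $d$. So Lemma 3 applies. Moreover, any weights within $O(1/\Lambda)$ of the targets give
$$\|\Theta_e(m)-\Psi_e\|\le k^{-2},\qquad\|Y_e\|\le e^{O(\ell)}.\tag{7}$$

**The queries.** Give the programmable vertices independent uniform keys. Lemma 3 provides a polynomial $t$ and a factor $\alpha$ for each. Let $\bar\alpha$ be the product of all these factors.

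For integers $1\le s\le k^2$ and $1\le s'\le K^2$, attach to each repeater vertex the tree with its label $t(s)$, and to each probe the tree with its label $t(s')$. Leave unused reserved vertices isolated, and apply a uniform random permutation to all $N$ vertices. Call the result $G_{s,s'}$.

Now omit the reserved vertices, and give the programmable vertices the weights $\mathbf w(t(s))$ and $\mathbf w(t(s'))$ instead. Let $\mathcal P(s,s')$ be the resulting partition function divided by $\Xi(G_0)$. It is a polynomial in $s$ and $s'$. At the integer points above,
$$\Xi(G_{s,s'})=\chi_{s,s'}\,\Xi(G_0)\,\mathcal P(s,s'),\tag{8}$$
where $\chi_{s,s'}>0$ is computable in polynomial time from the trees.

### 6.3 Every query is typical

**Proposition 6.** *Uniformly in $s$ and $s'$, the total variation distance between $G_{s,s'}$ and $G_{N,p}$ is $o(1)$.*

*Proof.* Condition on the bulk, the attachments and the $u_i$. These determine the targets. By Lemma 3(c), the joint law of the labels is within $o(1)$ of a law that does not depend on them. We may therefore take the labels independent of everything else, and condition on their values.

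Let $F$ consist of the paths, the probes with their edges to the $u_i$, the trees and the unused reserved vertices. Declare the segment vertices and the $u_i$ open, and all others closed. Our graph differs from $G^F$ only in that the $u_i$ may coincide and no extra edges join segment vertices. This costs $O(|F|^2/N)$ in total variation. For large $C_3$ we have $|F|\le K^2\le N^\kappa$.

It remains to check (6). A probe component is a tree with $O(d\ln K)\le\kappa\ln N$ vertices, and isolated vertices are trivial. Elsewhere, the closed vertices form connected clusters, each consisting of a vertex of $H_J$ and at most four repeaters with their trees. A cluster has $O(d\ln k)\le\kappa\ell$ vertices. Different clusters are joined only through whole segments, so a connected subgraph with $a$ edges meets at most $1+a/\ell$ of them. Thus $z\le\kappa(\ell+a)\le\kappa(\ln N+a)$.

Finally, $a-v+1$ is at most the number of edges of $H$ whose entire subdivision lies in the subgraph. This number is at most $a/(J\ell)\le\kappa a/\ln N$. Lemma 5 now applies. ∎

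### 6.4 The extrapolated value

**Proposition 7.** *W.h.p., $\bar\alpha\,\mathcal P(s_0,s_0')$ has the sign of $\operatorname{gap}f$ and absolute value at least $1/6$.*

*Proof.* Distribute the factors $\alpha$ to their vertices and use Lemma 3(b). The probes then multiply $\pi(x)$ by the exponential in (4), with $r=O(1/K)$. Therefore
$$\bar\alpha\,\mathcal P(s_0,s_0')=\Omega\cdot\tilde\pi\big[Z(\Theta(x))\big],\qquad\Omega\ge e^{-1},\tag{9}$$
where $\Omega$ is the normalization in (4). The measure $\tilde\pi$ is independent of the attachments. Condition on $G_0$, the $u_i$ and the probe keys, assume (5), and let $\mathbb E$ average over the attachments.

*One segment.* For $x,x'\in[0,1]^n$,
$$\begin{aligned}\beta(x,x')&:=\mathbb E\,\theta_i(x)\theta_i(x')=\prod_u\big(1-p(x_u+x_u'-x_ux_u')\big)\\&=e^{-pn(\langle1,x\rangle+\langle1,x'\rangle-\langle x,x'\rangle)}+O(1/N).\end{aligned}$$
Each entry $M_e(x)_\tau$ is multilinear in $\theta_1(x),\dots,\theta_\ell(x)$, and different $v_i$ have independent attachments. So
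$$\mathcal K_\tau(x,x'):=\mathbb E\,M_e(x)_\tau M_e(x')_\tau$$
is a polynomial of degree at most $\ell$ in $\beta(x,0),\beta(0,x'),\beta(x,x')\in[0,1]$. Its coefficients are nonnegative and sum to at most $(1+\lambda)^{2\ell}$.

Put $\Gamma_e(x)=M_e(x)-M_e(m)$ and
$$\mathcal Q_\tau(x,x'):=\mathbb E\,\Gamma_e(x)_\tau\Gamma_e(x')_\tau=\mathcal K_\tau(x,x')-\mathcal K_\tau(x,m)-\mathcal K_\tau(m,x')+\mathcal K_\tau(m,m).$$
We always have $|\mathcal Q_\tau|\le e^{O(\ell)}$.

Let $x,x'$ be independent samples from $\tilde\pi$. By (5), outside an event of probability $1500e^{-\sqrt L/2}$, the five numbers
$$\langle1,x-m\rangle,\quad\langle1,x'-m\rangle,\quad\langle m,x-m\rangle,\quad\langle m,x'-m\rangle,\quad\langle x',x-m\rangle$$
are at most $L^{-1/4}$ in absolute value. The corresponding values of $\beta$ in the four kernels then agree up to $O(L^{-1/4})$. Hence $|\mathcal Q_\tau(x,x')|\le e^{O(\ell)}L^{-1/4}$.

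*Many segments.* Different segments have independent attachments. For a nonempty set $S$ of edges of $H_J$ and any choice of entries $\tau_e$, this gives
$$\mathbb E\Big(\tilde\pi\Big[\prod_{e\in S}\Gamma_e(x)_{\tau_e}\Big]\Big)^2=\tilde\pi^{\otimes2}\Big[\prod_{e\in S}\mathcal Q_{\tau_e}(x,x')\Big]\le\big(e^{O(\ell)}L^{-1/4}\big)^{|S|}.$$
The exceptional event is absorbed because $|S|\le k^2$ and $L\ge k^{10}$ imply $1500e^{-\sqrt L/2}\le L^{-|S|/4}$.

There are at most $(4k^2)^j$ pairs $(S,\tau)$ with $|S|=j$. Take $C_2$ large compared with $C_1$. By Chebyshev's inequality and a union bound, w.h.p.
$$\Big|\tilde\pi\Big[\prod_{e\in S}\Gamma_e(x)_{\tau_e}\Big]\Big|\le e^{-C_1\ell|S|}\qquad\text{for all }S,\tau.\tag{10}$$

*The signed sum.* By (7), each entry of $\Theta_e(x)-\Psi_e$ is a constant of size at most $k^{-2}$ plus a linear combination of the entries of $\Gamma_e(x)$. The coefficients have size $e^{O(\ell)}$ and do not depend on $x$. Expanding the product and using (10), we get for large $C_1$
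$$\Big|\tilde\pi\Big[\prod_{e\in S}(\Theta_e(x)-\Psi_e)_{\tau_e}\Big]\Big|\le\big(k^{-2}+e^{O(\ell)-C_1\ell}\big)^{|S|}\le(2k^{-2})^{|S|}.$$
Now (2) yields
$$\big|\tilde\pi[Z(\Theta(x))]-Z(\Psi)\big|\le\big((1+256k^{-2})^{Jk}-1\big)|Z(\Psi)|\le\tfrac12|Z(\Psi)|.$$
Since $|Z(\Psi)|\ge1$, the claim follows from (9). ∎

## 7 The reduction

We must recover $\mathcal P(s_0,s_0')$ from answers that are mostly wrong, and otherwise only approximate. The next lemma is an approximate version of Sudan's decoder [16], proved in Appendix C. Approximate decoding with an $\mathsf{NP}$ oracle was used for a similar purpose in [17]; here no oracle is needed.

**Lemma 8.** *For $0<\eta\le1$ there are constants $a,\eta'>0$ and a randomized algorithm with the following property. Its input consists of positive integers $D,R,h$ with $aD\le R\le h$ and $h$ large, and rationals $y_1,\dots,y_R$. It runs in time polynomial in $h$ and the input length. Suppose that a real polynomial $P$ with $\deg P\le D$ and $\|P\|\le2^h$ satisfies $|P(s)-y_s|\le2^{-h^a}$ for at least $\eta R$ values of $s$. Then with probability at least $\eta'$ the output $\tilde P$, a polynomial of degree at most $D$, satisfies $\|\tilde P-P\|\le2^{-h}$.*

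We also use a consequence of Lagrange interpolation. If $\deg q\le D<R$, then
$$|q(s)|\ge(R+1)^{-R}\|q\|\quad\text{for all but at most $D$ values }s\in\{1,\dots,R\}.\tag{11}$$

**Decoding.** In this section, constants in $O(\cdot)$ may depend on all fixed parameters. The polynomial $\mathcal P$ has degree $O(k)$ in $s$ and $O(K)$ in $s'$. It is a $\pi$-average of sums of $2^{O(K)}$ products, each of $O(K)$ factors of bounded degree and norm $K^{O(1)}$. So its norm is at most $2^{O(K\ln K)}$. The same bound holds after substituting query points or extrapolation points, and it holds for $|\bar\alpha|$.

Run $\mathcal C_N$ on all graphs $G_{s,s'}$, and divide the answers by $\chi_{s,s'}\Xi(G_0)$. By (1), (8) and Proposition 6, each result is within $2^{K^2-N^\delta}$ of $\mathcal P(s,s')$ with probability at least $\varepsilon/2$.

For each $s$, apply Lemma 8 in the variable $s'$ and evaluate the output at $s_0'$. Then apply Lemma 8 to these $k^2$ values, with $h=K^5$. This gives a candidate $\tilde P$ for
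$$P(s):=\mathcal P(s,s_0').$$

A $[0,1]$-valued random variable with mean at least $2\eta$ is at least $\eta$ with probability at least $\eta$. Apply this to the fraction of accurate inputs at each stage. For each $s$, the first stage succeeds with probability at least $2\varepsilon_1$, for some $\varepsilon_1(\varepsilon)>0$. Using the second stage with $\eta=\varepsilon_1$, we obtain
$$\Pr\big(\|\tilde P-P\|\le2^{-K^5}\big)\ge\varepsilon_2\tag{12}$$
for some $\varepsilon_2(\varepsilon)>0$.

To check the precision, let $a_1,a_2$ be the exponents of Lemma 8 for the two stages. They depend only on $\varepsilon$. It suffices to run the first stage with $h_1=K^{5a_2+1}$ and to have $N^\delta\ge2h_1^{a_1}$. This holds for large $C_3$.

**Checking.** We test the candidate against one known value, as in [18]. Choose $s_1\in\{1,\dots,k^2\}$ uniformly and independently. If $|\tilde P(s_1)-P(s_1)|\le2^{-K^4}$, output the sign of $\bar\alpha\tilde P(s_0)$. Otherwise output 0.

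- On the event in (12), the test is passed.
- If $\|\tilde P-P\|>2^{-K^3}$, then by (11) the test is passed with probability $O(1/k)$.
- If $\|\tilde P-P\|\le2^{-K^3}$ and the event of Proposition 7 holds, then $\bar\alpha\tilde P(s_0)$ has the sign of $\operatorname{gap}f$.

So the output is the correct sign with probability at least $\varepsilon_2-o(1)$, and the wrong sign with probability $o(1)$.

**Advice.** Some quantities used above may be hard to compute. We supply them in a random advice string whose law does not depend on $f$. It contains:

- $G_0$, $\Xi(G_0)$, the attachments, the $u_i$, the permutation and the coins of the decoders;
- the polynomials $t$ and factors $\alpha$ of the probes;
- the targets of each repeater, for each of the finitely many possible matrices $\Psi_e$;
- $s_1$, and an independent uniform key $\zeta^*$ for each repeater vertex;
- the value that $\mathcal P(\cdot,s_0')$ takes when the repeater labels are $\varphi_{s_1}(\zeta^*)$.

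All of these have polynomial length.

Given $f$, compute $\Psi$ and look up the target $\mathbf v$ of each repeater vertex. Use the key $\zeta=\zeta^*-j(\mathbf v,s_1)$, and output 0 if it is out of range. Then $t(s_1)=\varphi_{s_1}(\zeta^*)$, so the last item of the advice equals $P(s_1)$, whatever $f$ is. Conditionally on all the other random choices, including $s_1$, these keys are jointly within total variation distance $o(1)$ of uniform ones. The probabilities found above therefore change by $o(1)$.

Finally we use Adleman's argument [19]. Repeat the procedure with $\nu^4$ independent advice strings, and take the sign of the sum of the outputs. By Hoeffding's inequality, this fails with probability $e^{-\Omega(\nu^4)}$ for each $f$. There are at most $2^{\nu^3}$ multilinear polynomials $f$, so one fixed sequence of advice strings works for all those with nonzero gap. This gives polynomial-size circuits for the sign of the gap, and proves the theorem. ∎

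## 8 Conclusion and outlook

Unless $\mathsf P^{\#\mathsf P}\subset\mathsf P/\mathrm{poly}$, percolation is the exact threshold for high-precision evaluation of the lattice gas on random graphs, at every positive rational fugacity. The threshold does not depend on whether replica symmetry holds. The only property of the bulk measure that we used is that no vertex is occupied with probability close to one.

Three questions remain. The first is whether the reduction can be made uniform, which calls for an efficient substitute for the maximizer in Lemma 4. The second is whether coarse approximation is hard at large $c$ and $\lambda$; our extrapolation needs $N^\delta$ digits and says nothing about this. The third concerns the limit $\mu\to\infty$ of minimal covers, which the theorem does not include. There only the unfrozen vertices contribute to the count. Weigt and Hartmann [1] predict that these percolate at $c\simeq1.434$, so we expect the threshold to move to that point.

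## Appendix A: Trees with weights in arithmetic progression

We prove Lemma 2. For a rooted tree of weight $(Z_0,Z_1)$ put $X=\lambda Z_0/Z_1$, and let $\mathcal X$ be the set of values so obtained. It contains 1. It is closed under products, by identifying roots, and under $X\mapsto1+\lambda/X$, by adding a new root.

Hence $\mathcal X$ is closed under $X\mapsto X(1+\lambda/X)=X+\lambda$. It therefore contains $1+i\lambda$ and $\frac{1+(i+1)\lambda}{1+i\lambda}$ for all $i\ge0$. Writing $\lambda=\lambda_1/\lambda_2$ in lowest terms and multiplying, we obtain
$$\frac{\lambda_2+j\lambda_1}{\lambda_2+i\lambda_1}\in\mathcal X\qquad(j\ge i\ge0).$$
So $\mathcal X$ contains every fraction $x/y\ge1$ of positive integers with $y$ coprime to $\lambda_1$ and $x\equiv y\pmod{\lambda_1}$. To see this, multiply $x$ and $y$ by a large $z$ with $zy\equiv\lambda_2\pmod{\lambda_1}$.

In particular, $\mathcal X$ contains
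$$w=\frac{(1+\lambda)^2}{1+2\lambda}=\frac{(\lambda_2+\lambda_1)^2}{\lambda_2(\lambda_2+2\lambda_1)}>1.$$
It also contains every rational that is close enough to $w$ both as a real number and $q$-adically for each prime $q$ dividing $\lambda_1$.

For $v\in\mathcal X$, the Möbius map $g_v(X)=v(1+\lambda/X)$ is realized by hanging the given tree from the root of a fixed tree of value $v$. The map $g_w$ has the rational fixed points
$$X_0=1+\lambda,\qquad X_1=-\frac{\lambda(1+\lambda)}{1+2\lambda}.$$
In the coordinate $y=(X-X_0)/(X-X_1)$, it is multiplication by $-\lambda/(1+2\lambda)$. Write $(\lambda/(1+2\lambda))^3=Q_0/P_0$ in lowest terms, so that $P_0>8Q_0$.

Let $h_\gamma$ be the Möbius map of $X$ that acts as $y\mapsto-(Q_0/P_0)y+\gamma$. Thus $h_0=g_w^3$. Define
$$v_1=h_\gamma(-\lambda),\qquad v_2=g_{v_1}^{-1}h_\gamma(0),\qquad v_3=g_{v_2}^{-1}g_{v_1}^{-1}h_\gamma(\infty).$$
These are rational functions of $\gamma$ over $\mathbb Q$, regular at $\gamma=0$ with value $w$. Each $g_v$ maps $-\lambda\mapsto0\mapsto\infty\mapsto v$. So for small $\gamma$, the maps $h_\gamma$ and $g_{v_1}g_{v_2}g_{v_3}$ agree at three points and are equal.

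Put $\gamma_0=\lambda_1^j/(\lambda_1+1)^{2j}$ with a large fixed $j$. This number is small in all the metrics above. By continuity, $v_1,v_2,v_3\in\mathcal X$ for every $\gamma=i\gamma_0$ with integer $|i|\le P_0$. Each of these finitely many maps $h_{i\gamma_0}$ is thus realized by adding three fixed trees.

Start from a single edge, which has $X=X_0$ and $y=0$. Apply the maps with digits $i_0,\dots,i_T$ in this order. The resulting tree has $O(T)$ vertices, bounded degrees, and
$$y=\gamma_0\sum_{r=0}^Ti_r(-Q_0/P_0)^{T-r}.$$
By (3), with the signs absorbed into the digits, we can arrange $y=\gamma_0tP_0^{-T}$ for any $|t|\le P_0^T$. Since $X>0$, we have $y<1$. The weight is therefore a positive multiple of
$$(1-y)(X,\lambda)=(X_0,\lambda)-y\,(X_1,\lambda).$$
Take $\mathbf a=(X_0,\lambda)$ and $\mathbf b=-\gamma_0(X_1,\lambda)$. ∎

## Appendix B: The second moment of the planted subgraph

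We prove Lemma 5. For an injection $\phi$ of $V(F)$ into the $N$ vertices, let $\mathcal A_\phi$ be the event that $G_{N,p}$ contains $\phi(F)$ and no other edge at its closed vertices. Then $G^F$ is $G_{N,p}$ conditioned on $\mathcal A_\phi$, averaged over $\phi$. The chi-square divergence therefore satisfies
$$1+\chi^2=\mathbb E_{\phi,\phi'}\frac{\Pr(\mathcal A_\phi\cap\mathcal A_{\phi'})}{\Pr(\mathcal A_\phi)\Pr(\mathcal A_{\phi'})}.$$

Let $\psi=\phi'^{-1}\phi$, a partial injection of $V(F)$ into itself. Its *overlap graph* consists of the domain of $\psi$ and the edges of $F$ that $\psi$ maps to edges. Call a vertex $u$ of it *special* if $u$ or $\psi(u)$ is closed. Let $v,a,z$ count its vertices, edges and special vertices.

The two events require $a$ common edges and forbid at most $zN+|F|^2$ common pairs. So the ratio above is at most $(1+O(|F|^2/N))(N/c)^ae^{2cz}$. A given $\psi$ has probability at most $(1+O(|F|^2/N))N^{-v}$. Factorizing over the components of the overlap graph gives
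$$1+\chi^2\le\big(1+O(|F|^2/N)\big)e^{\Sigma},\qquad\Sigma=\sum_{\psi\text{ connected}}N^{a-v}c^{-a}e^{2cz}.$$

To bound $\Sigma$, fix a root pair $(u,\psi(u))$, in at most $|F|^2$ ways, and grow a set of pairs by a random breadth-first search.

- At the root and at each special vertex $u$, choose uniformly a partial injection from the neighbors of $u$ to those of $\psi(u)$. There are at most $(\Delta+1)^\Delta$ choices.
- At any other vertex, $u$ and $\psi(u)$ each have at most one edge besides the one by which they were reached. If both exist, match them with probability $\rho=c^{-1/2}$.

Consider the run that follows the overlap graph of a given connected $\psi$. It accepts a match of the second kind at most $v-1\le a$ times. It refuses one only at leaves of the overlap graph. Each such leaf ends its own path from the root or a special vertex, so there are at most $\Delta(z+1)$ of them. Thus $\psi$ is produced with probability at least
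$$\rho^a\Big(\frac{1-\rho}{\Delta+1}\Big)^{\Delta(z+1)}.$$
For a fixed root pair these probabilities sum to at most one. Hence, for a constant $C=C(c,\Delta)$,
$$\Sigma\le\frac{|F|^2}N\,\max_\psi\;N^{a-v+1}c^{-a/2}e^{C(z+1)}.$$

Apply (6) to the overlap graph and to its image. This gives $z\le2\kappa(a+\ln N)$ and $N^{a-v+1}\le e^{\kappa a}$. Choose $\kappa$ with $\kappa(1+2C)\le\frac12\ln c$ and $2\kappa(1+C)\le\frac12$. Then $\Sigma\le e^CN^{-1/2}$ and $\chi^2=O(N^{-1/2})$. The total variation distance is at most $\sqrt{\chi^2}$. ∎

## Appendix C: Decoding approximate values

We prove Lemma 8. Put $r=\lceil4/\eta\rceil$, $a=r^2\ge3r+4$ and $E=2^{h^2}$. Constants in $O(\cdot)$ depend only on $\eta$. Call $s$ *accurate* if $|P(s)-y_s|\le2^{-h^a}$.

By linear algebra, find a polynomial $Q(s,y)$ of norm 1, of degree at most $\eta R/4$ in $s$ and at most $r$ in $y$, that vanishes at all points $(s,y_s)$. It exists because there are more than $R$ coefficients. Put
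$$q_j(s)=(\partial_y^jQ)(s,P(s)).$$
These polynomials have degree at most $\eta R/4+rD\le\eta R/2$.

At accurate points, $|q_0(s)|\le E^{O(1)}2^{-h^a}$. By (11), $\|q_0\|$ obeys a bound of the same form. On the other hand,
$$Q(s,y)=\sum_{j=0}^rq_j(s)\,\frac{(y-P(s))^j}{j!}$$
shows that $\max_j\|q_j\|\ge E^{-O(1)}$.

Define the increasing scales $\omega_j=2^{-h^{3(r+1-j)}}$ for $0\le j\le r$. Then $\|q_0\|\le\omega_0$, while some $\|q_j\|$ exceeds $\omega_r$. So there is $j<r$ with
$$\|q_j\|\le\omega_j,\qquad\|q_{j+1}\|>\omega_{j+1}.$$
By (11), at least $\eta R/2$ accurate points $s_*$ satisfy $|q_{j+1}(s_*)|\ge\omega_{j+1}/E$. The algorithm guesses $j$ and $s_*$ uniformly. The guess is suitable with probability at least $\eta'=\eta/(2r)$, and we assume that it is.

Write $P(s)=\sum_ip_i(s-s_*)^i$, so that $|p_i|\le E^{O(1)}$. For $1\le i\le D$, the coefficient of $(s-s_*)^i$ in $q_j$ has the form
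$$p_i\,(\partial_y^{j+1}Q)(s_*,p_0)+G_i(p_0,\dots,p_{i-1}).\tag{13}$$
Here $G_i$ is a polynomial of degree at most $r$ and norm $E^{O(1)}$, computable from $Q$. The value of (13) is at most $E^{O(1)}\omega_j$ in absolute value.

Set $\tilde p_0=y_{s_*}$. For $i=1,\dots,D$, determine $\tilde p_i$ by setting (13) to zero, using the values already computed, and round it to precision $\omega_0$. The coefficient of the unknown is at least $\omega_{j+1}/(2E)$ in absolute value.

Let $e_i$ be the maximum of $\omega_j$ and the errors $|\tilde p_l-p_l|$ for $l\le i$. Then $e_0=\omega_j$. As long as $e_{i-1}\le1$,
$$e_i\le E^{O(1)}\omega_{j+1}^{-1}\,e_{i-1}\le\omega_{j+1}^{-2}\,e_{i-1}.$$
Since $\omega_j=\omega_{j+1}^{h^3}$ and $D\le h$, induction gives $e_D\le\omega_{j+1}\le2^{-h^3}$. The polynomial $\tilde P=\sum_i\tilde p_i(s-s_*)^i$ therefore satisfies $\|\tilde P-P\|\le2^{-h}$.

With a suitable guess, all numbers have polynomial length. A run that divides by zero or exceeds the resulting time bound is stopped and outputs the zero polynomial. ∎

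## References

[1] M. Weigt and A. K. Hartmann, Minimal vertex covers on finite-connectivity random graphs: a hard-sphere lattice-gas picture, Phys. Rev. E **63**, 056127 (2001); cond-mat/0011446.

[2] R. M. Karp and M. Sipser, Maximum matchings in sparse random graphs, FOCS 1981.

[3] R. M. Karp and R. J. Lipton, Some connections between nonuniform and uniform complexity classes, STOC 1980.

[4] T. Łuczak, B. Pittel and J. C. Wierman, The structure of a random graph at the point of the phase transition, Trans. Amer. Math. Soc. **341**, 721 (1994).

[5] L. G. Valiant, SIAM J. Comput. **8**, 410 (1979); J. S. Provan and M. O. Ball, SIAM J. Comput. **12**, 777 (1983).

[6] A. Sinclair, P. Srivastava, D. Štefankovič and Y. Yin, Spatial mixing and the connective constant: optimal bounds, Probab. Theory Related Fields **168**, 153 (2017).

[7] L. Schiller, Glauber dynamics for antiferromagnetic spin systems on $G(n,d/n)$, arXiv:2611.12444.

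[8] A. Coja-Oghlan and C. Efthymiou, On independent sets in random graphs, Random Structures Algorithms **47**, 436 (2015).

[9] R. J. Lipton, New directions in testing, in *Distributed Computing and Cryptography* (AMS, 1991); J.-Y. Cai, A. Pavan and D. Sivakumar, On the hardness of permanent, STACS 1999.

[10] D. Gamarnik and E. C. Kızıldağ, Computing the partition function of the Sherrington–Kirkpatrick model is hard on average, Ann. Appl. Probab. **31**, 1474 (2021).

[11] E. Boix-Adserà, M. Brennan and G. Bresler, The average-case complexity of counting cliques in Erdős–Rényi hypergraphs, FOCS 2019; arXiv:1903.08247.

[12] A. Ehrenfeucht and M. Karpinski, The computational complexity of (XOR, AND)-counting problems, ICSI technical report (1990).

[13] Y. Ishai, A. Sahai and D. Wagner, Private circuits: securing hardware against probing attacks, CRYPTO 2003.

[14] A. Montanari, Eur. Trans. Telecommun. **19**, 385 (2008); A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Adv. Math. **333**, 694 (2018); R. Eldan, Probab. Theory Related Fields **176**, 737 (2020).

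[15] L. Massoulié, L. Stephan and D. Towsley, Planting trees in graphs, and finding them back, COLT 2019.

[16] M. Sudan, Decoding of Reed Solomon codes beyond the error-correction bound, J. Complexity **13**, 180 (1997).

[17] A. Bouland, B. Fefferman, Z. Landau and Y. Liu, Noise and the frontier of quantum supremacy, FOCS 2021.

[18] M. Sudan, L. Trevisan and S. Vadhan, Pseudorandom generators without the XOR lemma, J. Comput. System Sci. **62**, 236 (2001).

[19] L. Adleman, Two theorems on random polynomial time, FOCS 1978.
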